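Claude

*Autonomous unpublished manuscript*

UDC 519.8

# REDUCING SADDLE POINT PROBLEMS ON POLYHEDRA TO MATRIX GAMES: THE SHARP EXPONENT

**Abstract.** Let $f(x,y)$ be a Lipschitz convex–concave function on a product of cubes of fixed dimensions $n$ and $m$. We ask how large a table of its values must be for the corresponding matrix game to replace $f$, with error $\varepsilon$, on every pair of polyhedra in these cubes. With nodes adapted to $f$, the number of rows can be made $O(\varepsilon^{-\alpha})$, where $\alpha=\min\{n,(2n+m)/4\}$. The symmetric bound holds for the columns. For $m\ne2n$ this order is exact in the worst case; for $m=2n$ our lower bound is smaller by a factor $\log^n(1/\varepsilon)$. The same bounds hold for tables that determine $f$ to within $\varepsilon$. We also obtain the sharp bound on the dimension of the set of $x$ at which some section $f(\cdot,y)$ has a singularity of given order.

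---

Dem'yanov (1) gave an iterative method for finding the saddle point of a smooth, strongly convex–concave function on a product of polyhedra. Another classical approach is to tabulate the function and solve a finite game (2) or a linear program (3). Below we determine how large the table must be if it is to serve for all polyhedra at once.

For a Lipschitz function, the argument of (2) requires of order $\varepsilon^{-n}$ nodes for a player with $n$ variables. When there is no opponent, the theorems of Dudley (4) and of Bronshtein and Ivanov (5) give the exact order $\varepsilon^{-n/2}$. For an opponent with $m$ variables they can be applied to the partial conjugate function (6), which gives $\varepsilon^{-(n+m)/2}$. This is no gain when $m\ge n$, and we know of no better earlier bound. The true exponent turns out to be

$$\alpha(n,m)=\min\left\{n,\ \frac n2+\frac m4\right\}.$$

It is smaller than both of the previous exponents whenever $1\le m<2n$. For example, on the unit square the best $N\times N$ table has worst-case error of exact order $N^{-4/3}$.

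The proof uses cap coverings (7, 8) and the reciprocity between the volumes of caps and of their polars, as in (9). The new step is a second packing inequality, in which one group of variables is dualized and the other is not. The examples for the lower bound are modelled on Whitney's counterexample (10).

Let $I_n=[0,1]^n\subset E_n$ and $I_m=[0,1]^m\subset E_m$, where $n,m\ge1$. Denote by $\mathcal F$ the class of functions on $I_n\times I_m$ that are convex in $x$, concave in $y$, and satisfy

$$|f(x,y)-f(x',y')|\le\|x-x'\|+\|y-y'\|.$$

The letters $c,C$ denote positive constants depending only on $n$ and $m$, unless otherwise stated. Volume is denoted by $|\cdot|$.

Let $X=\{x_i\mid i\in\overline{1,N_1}\}\subset I_n$ and $Y=\{y_j\mid j\in\overline{1,N_2}\}\subset I_m$ be sets of nodes. For probability vectors $\mu,\nu$ put

$$x(\mu)=\sum_i\mu_ix_i,\qquad y(\nu)=\sum_j\nu_jy_j,\qquad H(\mu,\nu)=\sum_{i,j}\mu_i\nu_jf(x_i,y_j),$$

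$$\tilde f(x,y)=\min_{x(\mu)=x}\ \max_{y(\nu)=y}H(\mu,\nu).\tag{1}$$

We consider two requirements on the table.

**(A)** The convex hulls of $X$ and $Y$ are $I_n$ and $I_m$, and $|\tilde f-f|\le\varepsilon$ on $I_n\times I_m$.

**(B)** Every $f_1\in\mathcal F$ that coincides with $f$ on $X\times Y$ satisfies $|f_1-f|\le\varepsilon$ on $I_n\times I_m$.

Requirement (B) does not depend on how the table is used. To explain (A), let $\Omega_1\subset I_n$ and $\Omega_2\subset I_m$ be any nonempty polyhedra. Linear programming gives a saddle point $[\mu^*,\nu^*]$ of $H$ under the constraints $x(\mu)\in\Omega_1$, $y(\nu)\in\Omega_2$. Put $\bar x=x(\mu^*)$ and $\bar y=y(\nu^*)$. By (1), $\tilde f(\bar x,y)\le H(\mu^*,\nu^*)\le\tilde f(x,\bar y)$ for $x\in\Omega_1$, $y\in\Omega_2$. Hence (A) implies

$$f(\bar x,y)-\varepsilon\le H(\mu^*,\nu^*)\le f(x,\bar y)+\varepsilon\qquad(x\in\Omega_1,\ y\in\Omega_2).\tag{2}$$

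Thus the value of the game is found to within $\varepsilon$, and $[\bar x,\bar y]$ has duality gap at most $2\varepsilon$. Conversely, (2) for one-point polyhedra is exactly (A).

Our task is to find the least $N_1,N_2$ compatible with (A) or with (B), for the worst $f\in\mathcal F$.

Fix $f\in\mathcal F$ and $0<\varepsilon\le1$. For $p\in E_n$ and $y\in I_m$ define

$$v(p,y)=\min_{x\in I_n}\,[f(x,y)-(p,x)],$$

$$U(p,y)=\{x\in I_n\mid f(x,y)-(p,x)\le v(p,y)+\varepsilon\}.$$

Put $Q=[-1,1]^m$, and consider the partial conjugate

$$F(x,q)=\max_{y\in I_m}\,[f(x,y)+(q,y)],\qquad [x,q]\in I_n\times Q.$$

It is jointly convex and has Lipschitz constant at most $C$. At every point of $I_m$ the function $f(x,\cdot)$ has a supergradient of norm at most one. Therefore

$$f(x,y)=\min_{q\in Q}\,[F(x,q)-(q,y)].\tag{3}$$

Let $\mathcal E$ be the epigraph of $F$. Its points are written $z=[x,q,t]$, and its dimension is $r-1$, where $r=n+m+2$. To each $[p,y]\in[-1,1]^n\times I_m$ we attach an affine function and a cap:

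$$h(z)=t-(p,x)-(y,q)-v(p,y),\qquad \Gamma=\{z\in\mathcal E\mid h(z)\le\varepsilon\}.$$

By (3), the minimum of $h$ on $\mathcal E$ is zero, and the projection of $\Gamma$ on the $x$-space is $U(p,y)$. Since $F$ is Lipschitz, $\Gamma$ contains a ball of radius $c\varepsilon$. Choose $z^0\in\mathcal E$ with $h(z^0)=0$. Convexity gives

$$\{z\in\mathcal E\mid h(z)\le\lambda\varepsilon\}\subset z^0+\lambda(\Gamma-z^0)\qquad(\lambda\ge1).\tag{4}$$

Let $\zeta$ be the centroid of $\Gamma$, and put

$$D=\frac1r(\Gamma-\Gamma),\qquad \theta=\frac1{10r},\qquad K=\zeta+\theta D.$$

We call $K$ the core of the cap. The classical inclusion $\zeta-\Gamma\subset(r-1)(\Gamma-\zeta)$, for which see (11), shows that $\zeta+D\subset\Gamma$.

Choose a maximal family of pairwise disjoint cores $K_k$. It is finite, because the cores lie in a bounded set and their volumes are bounded below. Objects belonging to $K_k$ carry the index $k$, and its parameters are $[p^k,y^k]$. Let $R_k\subset I_n$ be the projection of $K_k$ on the $x$-space. Each $R_k$ contains a ball of radius $c\varepsilon$.

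**Theorem 1.** *Let $f\in\mathcal F$ and $0<\varepsilon\le1$. For every $U=U(p,y)$ with $p\in[-1,1]^n$ and $y\in I_m$ there is an index $k$ such that*

$$R_k+\frac1{2r}(U-U)\subset U.\tag{5}$$

*Moreover,*

$$\sum_k\frac1{|R_k|}\le C\varepsilon^{-n-m/2}.\tag{6}$$

**Proof.** By maximality, the core $K$ belonging to $[p,y]$ meets some $K_k$. The affine function $h$ is nonnegative on the symmetric set $\zeta_k+D_k$. Hence

$$|h(\zeta_k+e)-h(\zeta_k)|\le h(\zeta_k)\qquad(e\in D_k).$$

At a point of $K\cap K_k$ we have $h\le\varepsilon$, so $(1-\theta)h(\zeta_k)\le\varepsilon$. It follows that $h\le4\varepsilon$ on $\zeta_k+D_k$. Taking differences in (4) gives $D_k\subset2rD$, and therefore

$$K_k\subset K+2\theta D_k\subset\zeta+\theta(1+4r)D\subset\zeta+\tfrac12D.$$

Thus $K_k+\frac12D\subset\Gamma$. Projection on the $x$-space yields (5).

To prove (6), let $A_k$ and $B_k$ be the projections of $D_k$ on the $x$-space and the $q$-space. With $^\circ$ denoting the polar, put

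$$P_k=\frac{\varepsilon}{4r}A_k^\circ,\qquad W_k=\frac{\varepsilon}{4r}B_k^\circ.$$

Let $q^k$ be the $q$-component of $\zeta_k$. We form two families of subsets of $E_{n+m}$:

$$V_k'=(p^k+P_k)\times(y^k+W_k),\qquad V_k''=(p^k+P_k)\times\left(q^k+\tfrac\theta2B_k\right).$$

Since $D_k$ contains a ball of radius $c\varepsilon$ about the origin, all these sets lie in one ball of radius $C$. We claim that in each family no point is covered more than $C$ times.

Write $z_k^0=[x_k^0,q_k^0,t_k^0]$. For $a\in P_k$ and $b\in W_k$ set

$$l(z)=h_k(z)-(a,x-x_k^0)-(b,q-q_k^0).$$

By (4), on $\mathcal E$ each of the two scalar products has absolute value at most $(h_k(z)+\varepsilon)/4$. Consequently

$$\tfrac12(h_k-\varepsilon)\le l\le\tfrac12(3h_k+\varepsilon)\quad\text{on }\mathcal E.\tag{7}$$

Now fix a point, and consider the indices $k$ of the sets of one family that contain it.

* For the first family, call the point $[p,y]$. Put $\mathcal E'=\mathcal E$ and $\Lambda(z)=t-(p,x)-(y,q)$. Take $a=p-p^k$, $b=y-y^k$ and $z_k=\zeta_k$.
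* For the second family, call the point $[p,\bar q]$. Put $\mathcal E'=\mathcal E\cap\{q=\bar q\}$ and $\Lambda(z)=t-(p,x)$. Take $a=p-p^k$, $b=0$ and any $z_k\in(\zeta_k+\frac\theta2D_k)\cap\mathcal E'$.

In both cases $\Lambda-l$ is constant on $\mathcal E'$. The compact convex set

$$Z=\left\{z\in\mathcal E'\ \middle|\ \Lambda(z)\le\min_{\mathcal E'}\Lambda+\tfrac52\varepsilon\right\}$$

does not depend on $k$.

By (7), $l\ge-\varepsilon/2$ on $\mathcal E$ and $l\le2\varepsilon$ on $K_k$. Hence $K_k\cap\mathcal E'\subset Z$. On $Z$ we have $l\le l(z_k)+\frac52\varepsilon\le\frac92\varepsilon$, so $h_k\le10\varepsilon$ there. By (4), $Z-Z\subset10rD_k$. Therefore

$$z_k+\frac{\theta}{20r}(Z-Z)\subset K_k\cap\mathcal E'\subset Z.$$

The sets on the left are pairwise disjoint, since the cores are. Comparing volumes in the affine hull of $Z$ shows that there are at most $(20r/\theta)^{r-1}$ of them. This proves the claim.

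The claim gives two packing inequalities:

$$\sum_k|P_k|\,|W_k|\le C,\qquad\sum_k|P_k|\,|B_k|\le C.$$

By the Cauchy–Schwarz inequality,

$$\sum_k|P_k|\,\bigl(|W_k|\,|B_k|\bigr)^{1/2}\le C.$$

Every convex body $A$ symmetric about the origin satisfies $|A|\,|A^\circ|\ge c$, by John's ellipsoid theorem; see (11). Thus $|W_k|\,|B_k|\ge c\varepsilon^m$ and $|P_k|\ge c\varepsilon^n/|A_k|$. Since $|R_k|=\theta^n|A_k|$, inequality (6) follows. ∎

We now choose the nodes.

Suppose first that $m<2n$. Take $N=\lceil\varepsilon^{-(2n+m)/4}\rceil$ independent uniform points of $I_n$, and add one point from each $R_k$ that they miss. By (6), the expected number of added points is

$$\sum_k(1-|R_k|)^N\le\sum_k\frac1{N|R_k|}\le CN.$$

Hence some set of at most $CN$ points meets every $R_k$. If $m\ge2n$, use instead a uniform grid of mesh $c\varepsilon$, which also meets every $R_k$.

In either case, adjoin all points obtained from the chosen ones by replacing some coordinates by $0$ or $1$. This multiplies their number by at most $3^n$ and adds all vertices of $I_n$. Call the resulting set $X$. Construct $Y$ in the same way from $-f$, with the players exchanged.

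**Theorem 2.** *For every $f\in\mathcal F$ and $0<\varepsilon\le1$ there is a table satisfying both (A) and (B), with*

$$N_1\le C\varepsilon^{-\alpha(n,m)},\qquad N_2\le C\varepsilon^{-\alpha(m,n)}.$$

*In particular, this one table gives (2) for all nonempty polyhedra $\Omega_1\subset I_n$ and $\Omega_2\subset I_m$.*

**Proof.** We first check that $X$ meets $U(p,y)$ for every $p\in E_n$ and $y\in I_m$. Let $\bar p$ be obtained by truncating the coordinates of $p$ to $[-1,1]$. By (5), some node lies in $U(\bar p,y)$. Replace its coordinates by $1$ where the corresponding coordinate of $p$ exceeds $1$, and by $0$ where it is below $-1$.

By the Lipschitz condition, this does not increase $f(x,y)-(\bar p,x)$. The new node also maximizes $(p-\bar p,x)$ on $I_n$. It therefore belongs to $U(p,y)$.

Linear programming duality now gives, for all $[x,y]\in I_n\times I_m$,

$$\min_{x(\mu)=x}\sum_i\mu_if(x_i,y)=\sup_{p}\min_i\,[f(x_i,y)-(p,x_i-x)]\le f(x,y)+\varepsilon.\tag{8}$$

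By concavity, $H(\mu,\nu)\le\sum_i\mu_if(x_i,y)$ whenever $y(\nu)=y$. Hence $\tilde f\le f+\varepsilon$. The symmetric argument gives $\tilde f\ge f-\varepsilon$, which proves (A).

For (B) we use the following stability property. Let $\varphi=f(\cdot,y)$ for some $y\in I_m$, and let $\varphi_1$ be convex on $I_n$. Then

$$|\varphi_1-\varphi|\le\tau\ \text{ on }X\quad\Longrightarrow\quad|\varphi_1-\varphi|\le C(\tau+\varepsilon)\ \text{ on }I_n.\tag{9}$$

Indeed, (8) and convexity give $\varphi_1\le\varphi+\tau+\varepsilon$ everywhere. For the opposite estimate, fix $x$ and a subgradient $p$ of $\varphi$ at $x$ with $\|p\|\le1$. Subtract the corresponding supporting affine function from both $\varphi$ and $\varphi_1$. Then $\varphi\ge0$, $\varphi(x)=0$ and $U(p,y)=\{\varphi\le\varepsilon\}$.

Put $\kappa=1/(2r)$. By (5), there is a node $x_i\in U(p,y)$ such that $x'=x_i+\kappa(x_i-x)$ also lies in $U(p,y)$. Convexity of $\varphi_1$ gives

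$$\kappa\varphi_1(x)\ge(1+\kappa)\varphi_1(x_i)-\varphi_1(x')\ge-(1+\kappa)\tau-(\tau+2\varepsilon).$$

This proves (9).

Let $f_1\in\mathcal F$ coincide with $f$ on $X\times Y$. The analogue of (9) for $Y$, with $\tau=0$, shows that $|f_1-f|\le C\varepsilon$ on $X\times I_m$. Then (9) extends the bound, with a larger constant, to $I_n\times I_m$. Carrying out the construction with $\varepsilon/C$ in place of $\varepsilon$ completes the proof. ∎

To show that these bounds are sharp, we need functions whose sections have corners at many different points.

Let $0<w\le1$, and let $T\subset I_n\times I_m$ be a nonempty compact set such that

$$\|\xi-\xi'\|^2+\|\eta-\eta'\|^2\ge w\|\xi-\xi'\|_\infty\qquad([\xi,\eta],[\xi',\eta']\in T).\tag{10}$$

Define

$$\Phi(x,q)=\max_{[\xi,\eta]\in T}\left[(\xi,x)+(\eta,q)-\frac{\|\xi\|^2+\|\eta\|^2}{2}+\frac w4\|x-\xi\|_\infty+\frac14\|q-\eta\|^2\right],$$

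$$g(x,y)=\min_{q\in I_m}\,[\Phi(x,q)-(q,y)].$$

The function $\Phi$ is jointly convex, so $g$ is convex–concave on $E_n\times E_m$. Its Lipschitz constant is at most $C$.

Condition (10) gives $\Phi(\xi,\eta)=\frac12(\|\xi\|^2+\|\eta\|^2)$ on $T$. Thus, for $[\xi,\eta]\in T$,

$$g(\xi,y)\le\tfrac12(\|\xi\|^2+\|\eta\|^2)-(\eta,y).$$

To bound $g(x,y)$ from below, keep only the term $[\xi,\eta]$ in $\Phi$ and minimize over all $q\in E_m$. Combining the two bounds yields

$$g(x,y)\ge g(\xi,y)+(\xi,x-\xi)+\frac w4\|x-\xi\|_\infty-\|y-\eta\|^2.\tag{11}$$

Large sets $T$ are obtained by redistributing binary digits. Let $M=2^L$ and $a\in\{0,\dots,M-1\}^n$. List the binary digits of its coordinates as $\omega_0,\dots,\omega_{nL-1}$, where $\omega_{n\ell+i-1}$ is the coefficient of $2^\ell$ in the $i$-th coordinate. Let $e_0,\dots,e_{m-1}$ be the coordinate vectors of $E_m$, and put

$$\gamma_t=2^{(1+t/n)/2},\qquad \beta_t=\gamma_t+\sum_{1\le j\le t/m}\beta_{t-jm},\qquad \psi(a)=\sum_t\omega_t\beta_t\,e_{t\bmod m}.$$

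Suppose $t$ is the largest index at which the digits of $a$ and $b$ differ. Then $\|a-b\|_\infty\le\gamma_t^2$, while one coordinate of $\psi(a)-\psi(b)$ has absolute value at least $\gamma_t$. Hence

$$\|\psi(a)-\psi(b)\|^2\ge\|a-b\|_\infty.\tag{12}$$

The sums $\sigma_t=\beta_t+\beta_{t-m}+\cdots$ satisfy $\sigma_t=\gamma_t+2\sigma_{t-m}$, where $\sigma_t=0$ for $t<0$. Therefore

$$\sigma_t=\gamma_t\sum_{0\le j\le t/m}2^{j(1-m/(2n))}.$$

It follows that $\psi$ takes values in $[0,\rho(M)]^m$, where, with $C\ge1$,

$$\rho(M)=\begin{cases}CM^{n/m},&m<2n,\\ C(L+1)\sqrt M,&m=2n,\\ C\sqrt M,&m>2n.\end{cases}\tag{13}$$

**Theorem 3.** *For every sufficiently small $\varepsilon>0$ there is an infinitely differentiable $f\in\mathcal F$, strongly convex in $x$ and strongly concave in $y$ with moduli at least $c$, such that every table satisfying either (A) or (B) has*

$$N_1\ge c\,\varepsilon^{-\alpha(n,m)}\quad\text{if }m\ne2n,\qquad N_1\ge c\left(\varepsilon\log\frac1\varepsilon\right)^{-n}\quad\text{if }m=2n.$$

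*For the same $f$, the number $N_2$ satisfies these bounds with $n$ and $m$ exchanged.*

**Proof.** For small $\delta>0$, let $M$ be the largest power of two with $20\delta\,\rho(M)^2\le1$. Put

$$u=\sqrt{40\delta/M},\qquad w=Mu/2.$$

Then $uw=20\delta$. Also $w\le1$, because $\rho(M)^2\ge M$.

For each integer vector $a$ with $ua\in I_n$, let $\bar a$ be its coordinatewise residue modulo $M$, and set

$$\xi_a=ua,\qquad \eta_a=\sqrt{uw}\,\psi(\bar a)\in I_m.$$

These pairs satisfy (10). If $\|a-b\|_\infty\ge M/2$, the first term in (10) suffices. Otherwise $\|\bar a-\bar b\|_\infty\ge\|a-b\|_\infty$, and the second term suffices by (12).

Let $g$ be the resulting function. Let $g'(y,x)$ be constructed in the same way with $n$ and $m$ exchanged, and put

$$G(x,y)=g(x,y)-g'(y,x)+\|x\|^2-\|y\|^2.$$

Fix a sufficiently large constant $C_0$, depending only on $n$ and $m$, which bounds the Lipschitz constant of $G$ near $I_n\times I_m$. Take $\delta=2C_0\varepsilon$.

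Convolve $G/C_0$ with a smooth probability density of sufficiently small support. This gives $f\in\mathcal F$, with both moduli at least $2/C_0$, such that

$$|C_0f-G|\le\delta/4\quad\text{on }I_n\times I_m.\tag{14}$$

Suppose that, for some $a$, all nodes satisfy $\|x_i-\xi_a\|_\infty\ge u/2$. Add to (11) a subgradient inequality at $\xi_a$ for the convex function $G(\cdot,y)-g(\cdot,y)$. The resulting linear term has slope of norm at most $C_0$, if $C_0$ was chosen large enough. Averaging over the nodes gives, for every probability vector $\mu$ and every $y\in I_m$,

$$\sum_i\mu_iG(x_i,y)+C_0\|x(\mu)-\xi_a\|\ge G(\xi_a,y)+\tfrac52\delta-\|y-\eta_a\|^2.\tag{15}$$

Assume (A). Define $\tilde G$ from $G$ as in (1). By (14), $|\tilde G-G|\le\delta$. For any node $x_i$, strong concavity gives

$$\tilde G(x_i,\eta_a)\le\max_{y(\nu)=\eta_a}\sum_j\nu_jG(x_i,y_j)\le G(x_i,\eta_a)-\min_j\|y_j-\eta_a\|^2.$$

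So some node $y_j$ satisfies $\|y_j-\eta_a\|^2\le\delta$. Concentrating $\nu$ at this node and using (15), we obtain $\tilde G(\xi_a,y_j)\ge G(\xi_a,y_j)+\frac32\delta$. This is a contradiction.

Assume (B) instead, and consider

$$f_1(x,y)=\min_\mu\left[\sum_i\mu_if(x_i,y)+\|x(\mu)-x\|\right].$$

This function belongs to $\mathcal F$. By convexity and the Lipschitz condition, $f_1\ge f$, with equality on $X\times I_m$. But (14) and (15) give $f_1(\xi_a,\eta_a)\ge f(\xi_a,\eta_a)+4\varepsilon$, again a contradiction.

Thus each of the disjoint sets $\{x\mid\|x-\xi_a\|_\infty<u/2\}$ contains a node, and

$$N_1\ge u^{-n}\ge c(M/\varepsilon)^{n/2}.$$

In the three cases of (13), $M$ is at least $c\varepsilon^{-m/(2n)}$, $c\varepsilon^{-1}\log^{-2}(1/\varepsilon)$ and $c\varepsilon^{-1}$, respectively. This gives the stated bounds on $N_1$. The bounds on $N_2$ follow from $g'$ in the same way. ∎

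Theorem 1 also limits how far the singularities of $f(\cdot,y)$ can move as $y$ varies. For $s\in\overline{1,n}$ put

$$S_s(f)=\{x\in\operatorname{int}I_n\mid\dim\partial_xf(x,y)\ge s\ \text{ for some }y\in I_m\},$$

where $\partial_x$ denotes the subdifferential in $x$. For one fixed $y$, the corresponding set has Hausdorff dimension at most $n-s$, by the theorem of Anderson and Klee (12). Each variable of the opponent adds at most one half to this bound.

**Theorem 4.** *For every $f\in\mathcal F$, the Hausdorff dimension of $S_s(f)$ is at most $\min\{n,\ n-s+m/2\}$. No smaller bound holds for all $f\in\mathcal F$.*

**Proof.** Let $x\in S_s(f)$, and take a corresponding $y$. The projection of $\partial_xf(x,y)$ on some $s$-dimensional coordinate subspace $J$ contains a ball. Denote its centre by $p$; we may take its radius to be $1/d$, with $d$ a positive integer. Then $\|p\|\le1$ and

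$$f(x+e,y)\ge f(x,y)+(p,e)+\|e\|/d\qquad(e\in J,\ x+e\in I_n).\tag{16}$$

There are countably many pairs $J,d$, so it suffices to treat one of them. Constants may now depend on $d$.

Round the coordinates of $x$ outside $J$ to a grid of mesh $\varepsilon$. There are at most $C\varepsilon^{-(n-s)}$ possible results. For each result, apply Theorem 1 to the corresponding restriction of $f$ to $I_s\times I_m$.

By (16) and the Lipschitz condition, the set $U(p,y)$ of this restriction lies within distance $C\varepsilon$ of the projection of $x$ on $J$. It therefore contains a set $R_k$ with $|R_k|\le C\varepsilon^s$. By (6), there are at most $C\varepsilon^{-m/2}$ sets $R_k$ of such volume. Hence the points under consideration are covered by $C\varepsilon^{-(n-s+m/2)}$ balls of radius $C\varepsilon$. This proves the upper bound.

For sharpness we may assume $m\le2s$, since additional variables of the opponent can be ignored. Fix $0<\lambda<1/2$. For an infinite binary sequence $\omega$ put

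$$\xi(\omega)=\sum_{t\ge0}\omega_t\lambda^{2t/m}e_{t\bmod s}\in E_s,\qquad\eta(\omega)=\sum_{t\ge0}\omega_t\lambda^{t/m}e_{t\bmod m}\in E_m.$$

Suppose two sequences first differ at the index $t$. Since $\lambda^{2s/m}\le\lambda<1/2$, the distances between their images are comparable to $\lambda^{2t/m}$ and $\lambda^{t/m}$, respectively, with constants independent of $t$.

Scale and translate both images into the interiors of the cubes. The pairs $[\xi(\omega),\eta(\omega)]$ then satisfy (10) for some $w>0$. By (11), the subdifferential of $g(\cdot,\eta(\omega))$ at $\xi(\omega)$ has dimension $s$.

The points $\xi(\omega)$ form a Cantor set of dimension $m\log2/(2\log(1/\lambda))$. Divide $g$ by a constant and add $n-s$ variables on which it does not depend. This gives $f\in\mathcal F$ for which $S_s(f)$ has dimension at least

$$n-s+\frac{m\log2}{2\log(1/\lambda)}.$$

It remains to let $\lambda\to1/2$. ∎

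**Remark.** Concavity in $y$ is essential in Theorem 1. For the jointly convex function $|x-y|$ on the unit square, at least $1/(2\varepsilon)$ nodes are needed to meet all the sets $U(0,y)$. On the other hand, Theorem 3 shows that the hypotheses of Dem'yanov's paper do not by themselves improve the exponent. An upper bound on the second derivatives does, since a uniform grid with mesh of order $\sqrt\varepsilon$ then satisfies (A).

We have not determined the logarithmic factor in the borderline case $m=2n$. Our bounds concern the size of the table, and we make no claim about the cost of finding its nodes.
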